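\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}

\title{The exact convergence class of a non-monotone smoothing Newton algorithm for generalized absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

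\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} Chen, Yu, Han and Ma proved that their non-monotone smoothing Newton algorithm solves the generalized absolute value equations $Ax+B|x|=b$ under the column $\mathcal W$-property, which forces a unique solution for every $b$. We determine exactly how far this assumption can be relaxed. The unmodified algorithm succeeds for every solvable $b$, every starting point and all admissible parameters if and only if its Newton matrices are nonsingular and the set of solvable right-hand sides is convex. For linear complementarity problems this is the class $P_0\cap Q_0$. On this class the iterates are bounded and approach the solution set, even when that set is unbounded, and they converge quadratically for almost every solvable $b$. Boundedness depends on the term $-\mu$ in the smoothing function $\sqrt{\mu^2+x^2}-\mu$, and can fail without it.

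{\small
\medskip
{\em Mathematics Subject Classification}. 65H10, 90C30, 90C33

\medskip
{\em Keywords}. Generalized absolute value equations; Smoothing Newton algorithm; Non-monotone line search; $P_0\cap Q_0$ matrices; Necessary and sufficient condition for convergence.
}
\end{quote}

\section{Introduction}\label{sec:intro}

Given $A,B\in\R^{n\times n}$ and $b\in\R^n$, we consider the generalized absolute value equations (GAVE)
\begin{equation}\label{eq:gave}
F(x):=Ax+B|x|=b,
\end{equation}
where $|x|$ is taken componentwise. The problem goes back to Rohn \cite{rohn}, and the case $B=-I$ is known as the absolute value equations (AVE). Splitting $x$ into its positive and negative parts turns GAVE~\eqref{eq:gave} into a horizontal linear complementarity problem, so the theory of the linear complementarity problem (LCP) \cite{cps} is available for its study.

The theory of unique solvability is complete, in the following sense.

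\begin{thm}[\cite{mezzadri,wushen}]\label{thm:unique}
GAVE~\eqref{eq:gave} has exactly one solution for each $b$ if and only if $A+BD$ is nonsingular for all $D=\diag(d_i)$ with $|d_i|\le1$. This is equivalent to the column $\mathcal W$-property of $\{A+B,A-B\}$.
\end{thm}

When this condition fails, the solution set may be infinite, unbounded or disconnected. See Hlad\'{\i}k \cite{hladik} and Sengar et al.\ \cite{sengar} for such questions.

Smoothing Newton methods have been analyzed under successively weaker conditions. Jiang and Zhang \cite{jiang} assumed $\sigma_{\min}(A)>\sigma_{\max}(B)$. Tang and Zhou \cite{tang} assumed that the interval matrix $[A-|B|,A+|B|]$ is regular. Chen, Yu, Han and Ma \cite{cyhm} introduced a non-monotone smoothing Newton algorithm (NSNA) and proved its global and quadratic convergence under the condition of Theorem~\ref{thm:unique}. All these conditions imply uniqueness. Some first-order methods reach further. Xie et al.\ \cite{xie} allowed equality in a preconditioned singular value condition, and Wang and Xia \cite{wangxia} treated solvable monotone AVE.

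More is known for the LCP. Huang et al.\ \cite{hqs} modified the method of Qi, Sun and Zhou \cite{qsz} and proved that its iterates are bounded if the matrix is $P_0$ and the solution set is nonempty and bounded. Zhao and Li \cite{zhaoli} and Sun and Huang \cite{sunhuang} designed methods for which solvability is enough when the matrix is $P_*$, or equivalently sufficient. The latter method also terminates finitely. These are the closest results known to us, and they give sufficient conditions only.

Theorem~\ref{thm:unique} may suggest that the assumption in \cite{cyhm} cannot be improved. However, an algorithm need only solve the equations that have a solution. We therefore ask: \emph{for which pairs $(A,B)$ does NSNA solve every solvable GAVE~\eqref{eq:gave}?} Write $\cR:=F(\R^n)$ for the set of solvable right-hand sides. NSNA and its admissible inputs are recalled in section~\ref{sec:alg}. Its iterates are $z^{(k)}=(\mu_k,x^{(k)})$, where $\mu_k$ is the smoothing parameter.

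\begin{thm}\label{thm:main}
For $A,B\in\R^{n\times n}$, the following are equivalent.
\begin{itemize}
\item[(i)] $A+BD$ is nonsingular for all $D=\diag(d_i)$ with $|d_i|<1$, and $\cR$ is convex.
\item[(ii)] For every $b\in\cR$ and every admissible input, NSNA is well defined, $\{z^{(k)}\}$ is bounded, and each accumulation point has the form $(0,x^*)$ with $F(x^*)=b$.
\item[(iii)] For every $b\in\cR$ and every admissible input, NSNA is well defined and $\inf_k\|F(x^{(k)})-b\|=0$.
\end{itemize}
\end{thm}

For the LCP, condition (i) describes the class $P_0\cap Q_0$ of Aganagi\'c and Cottle \cite{ac87}, who studied it in connection with Lemke's pivoting method. This class strictly contains the sufficient matrices. To our knowledge, no smoothing method had been shown to converge on all of it. Under (i) we also obtain a global rate, quadratic convergence for almost every $b\in\cR$, and divergence of the iterates for every $b\notin\cR$.

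The level sets of the merit function may be unbounded under (i), so the argument of \cite{cyhm} is not available. We use two features of its smoothing function instead. Convexity makes every Newton linearization error point into the convex hull of $\cR$. Monotonicity in $\mu$ then lets us compare each iterate with a multiple of the starting point.

Section~\ref{sec:pre} introduces the assumption and relates it to known classes. Section~\ref{sec:alg} recalls the algorithm and derives a formula for its residuals. Section~\ref{sec:conv} contains the convergence theorems and their converse. Two examples are worked out in section~\ref{sec:exam}, and section~\ref{sec:concl} closes the paper.

\medskip
\textbf{Notation.} Inequalities between vectors are componentwise, and $\|\cdot\|$ is the $2$-norm. We write $e$ for the vector of ones, $e_j$ for the $j$th unit vector, and $x_\pm=(|x|\pm x)/2$. The adjugate of a matrix is denoted by $\adj$. The set $\cD$ consists of all $\diag(d_i)$ with $|d_i|<1$. The letter $S$ always denotes a matrix $\diag(s_i)$ with $s_i=\pm1$, and $\cO_S=\{x:Sx\ge0\}$ is the corresponding closed orthant. Finally, $J(D)=A+BD$, $M=A+B$ and $N=A-B$.

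\section{Preliminaries}\label{sec:pre}

We have $F(x)=Mx_+-Nx_-$, and $F(x)=J(S)x$ on $\cO_S$. Thus $\cR$ is a finite union of polyhedral cones, and so is closed. Its convex hull is the polyhedral cone
\[
\cK:=\{Mu-Nv:\ u,v\ge0\}.
\]
Since $2B=M-N$,
\begin{equation}\label{eq:BK}
B\xi\in\cK\qquad\text{for all }\xi\ge0 .
\end{equation}
We give names to the two parts of Theorem~\ref{thm:main}~(i).

\begin{assu}\label{assu}
{\rm (A1)} $J(D)$ is nonsingular for all $D\in\cD$. \quad {\rm (A2)} $\cR=\cK$.
\end{assu}

Condition (A1) is a form of the column $\mathcal W_0$-property of Sznajder and Gowda \cite{sg}. Whenever it holds we assume $\det A>0$. This can be arranged by changing the sign of one equation, which affects neither the assumption nor the iterates of NSNA.

\begin{lem}\label{lem:det}
Let {\rm (A1)} hold.
\begin{itemize}
\item[(i)] $\det J(S)\ge0$ for all $S$, with strict inequality for at least one $S$. In particular, $\cK$ is the closure of its interior.
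\item[(ii)] $\det J(D)\ge\det A\prod_i(1-|d_i|)$ for all $D\in\cD$.
\item[(iii)] Let $J(S)$ be nonsingular and let $D=\diag(d_i)$, where $|d_i|<1$ or $d_i=s_i$ for each $i$. Then $J(D)$ is nonsingular.
\item[(iv)] If {\rm (A2)} also holds, then $\cK$ is the union of the cones $F(\cO_S)$ with $J(S)$ nonsingular.
\end{itemize}
\end{lem}
\begin{proof}
The determinant is positive on the connected set $\cD$, so it is nonnegative on its closure. Being affine in each $d_i$, it satisfies
\begin{equation}\label{eq:expand}
\det J(D)=\sum_S\det J(S)\prod_{i=1}^n\frac{1+s_id_i}{2}.
\end{equation}
In particular $\det A=2^{-n}\sum_S\det J(S)$. This gives (i) and (ii). In (iii), all terms of \eqref{eq:expand} are nonnegative and the term of the given $S$ is positive. The union in (iv) is closed and contains all of $\cK$ outside finitely many hyperplanes, so it equals $\cK$.
\end{proof}

\begin{lem}[Hoffman \cite{hoffman}]\label{lem:hoffman}
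If the polyhedron $X=\{x\in\cO_S:J(S)x=b\}$ is nonempty, there is a constant $c$ with $\dist(x,X)\le c\|J(S)x-b\|$ for all $x\in\cO_S$.
\end{lem}

\begin{rem}\label{rem:lcp}
The LCP $v=Qu+q$, $u,v\ge0$, $u^\top v=0$ is GAVE~\eqref{eq:gave} with $x=u-v$, $A=Q+I$, $B=Q-I$ and $b=-2q$. Here $J(D)=Q(I+D)+(I-D)$, so (A1) says that $Q\in P_0$, that is, all principal minors of $Q$ are nonnegative. Condition (A2) says that $Q\in Q_0$, that is, every feasible LCP with matrix $Q$ is solvable. The class $P_0\cap Q_0$ contains the row sufficient matrices, hence the sufficient and the positive semidefinite ones. It also contains $P_0\cap R_0$ and all M-matrices, singular or not; see \cite{cps}.
\end{rem}

\begin{rem}
The column $\mathcal W$-property implies Assumption~\ref{assu}, with $\cR=\R^n$. So does $\|A^{-1}B\|\le1$, although then $\cR$ may be a proper cone. Indeed, (A1) is clear in this case. After a substitution $x\to Sx$ we may assume that $N$ is nonsingular, and the GAVE becomes an LCP with matrix $N^{-1}M$. If $Mu=Nv$, then $u-v=-A^{-1}B(u+v)$, whence $u^\top v\ge0$. Thus $N^{-1}M$ is positive semidefinite, and (A2) follows.
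\end{rem}

\section{The algorithm}\label{sec:alg}

\subsection{The smoothing function and the reformulation}

As in \cite{cyhm}, let
\[
\phi(\mu,t)=\sqrt{\mu^2+t^2}-\mu .
\]
The following facts are checked directly.

\begin{prop}\label{prop:phi}
Let $\mu\ge0$ and $\rho=\sqrt{\mu^2+t^2}$.
\begin{itemize}
\item[(i)] $\phi$ is positively homogeneous of degree one and nonincreasing in $\mu$, and $0\le|t|-\phi(\mu,t)\le\mu$.
\item[(ii)] If $\mu>0$, then $|\partial_t\phi|=|t|/\rho<1$, and the second derivative of $\phi$ in the direction $(a,a')$ is
\[
\frac{(ta-\mu a')^2}{\rho^3}\in\Big[0,\frac{a^2+a'^2}{\rho}\Big].
\]
\end{itemize}
\end{prop}

For $z=(\mu,x)$, let $\Phi(z)$ have the components $\phi(\mu,x_i)$, and set
\[
G(z)=Ax+B\Phi(z),\qquad H(z)=\begin{bmatrix}\mu\\G(z)-b\end{bmatrix},\qquad \cM(z)=\|H(z)\|^2 .
\]
For $\mu>0$ we have
\begin{equation}\label{eq:jac}
H'(z)=\begin{bmatrix}1&0\\ \partial_\mu G(z)&J(V(z))\end{bmatrix},\qquad
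V(z)=\diag\Big(\frac{x_i}{\sqrt{\mu^2+x_i^2}}\Big)\in\cD,
\end{equation}
together with
\begin{equation}\label{eq:GF}
\|\partial_\mu G(z)\|\le\sqrt n\,\|B\|,\qquad \|G(z)-F(x)\|\le\sqrt n\,\|B\|\,\mu .
\end{equation}

\subsection{The non-monotone smoothing Newton algorithm}

An input $(z^{(0)},\theta,\delta,\gamma)$ is called \emph{admissible} if
\[
\mu_0>0,\qquad \theta,\delta,\gamma\in(0,1),\qquad \gamma\cM(z^{(0)})<\mu_0,\qquad \gamma\mu_0<1 .
\]
These are the requirements of \cite{cyhm}. We abbreviate $\cM_k=\cM(z^{(k)})$ and $r^{(k)}=G(z^{(k)})-b$.

\begin{alg}[NSNA \cite{cyhm}]
Take an admissible input and put $\cC_0=\cM_0$. For $k=0,1,\dots$, do the following.
\begin{enumerate}
\item Put $\beta_k=\gamma\cC_k$ and solve $H'(z^{(k)})\Delta z^{(k)}=-H(z^{(k)})+(\beta_k,0)$.
\item Put $\alpha_k=1$ if
\begin{equation}\label{eq:full}
\|H(z^{(k)}+\Delta z^{(k)})\|\le\theta\|H(z^{(k)})\| .
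\end{equation}
Otherwise, let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
\begin{equation}\label{eq:ls}
\cM(z^{(k)}+\alpha\Delta z^{(k)})\le\cC_k-\gamma\alpha^2\|\Delta z^{(k)}\|^2 .
\end{equation}
\item Put $z^{(k+1)}=z^{(k)}+\alpha_k\Delta z^{(k)}$ and $\cC_{k+1}=(\cC_k+1)\cM_{k+1}/(\cM_{k+1}+1)$.
\end{enumerate}
\end{alg}

NSNA is \emph{well defined} if every $H'(z^{(k)})$ is nonsingular and every line search terminates. We have omitted the stopping test $H(z^{(k)})=0$, which is never met because $\mu_k$ stays positive. The next lemma is essentially \cite[Theorem~3.1 and Lemma~4.1]{cyhm}. We repeat the argument to show that only (A1) is needed.

\begin{lem}\label{lem:wd}
Under {\rm (A1)}, NSNA is well defined, and for all $k$,
\begin{gather}
0<\beta_k\le\mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k\beta_k<\mu_k,\qquad \cM_k\le\cC_k\le(1+\cC_0)\cM_k,\notag\\
\cC_k-\cC_{k+1}=\frac{\cC_k-\cM_{k+1}}{1+\cM_{k+1}}>0 .\label{eq:C}
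\end{gather}
\end{lem}
\begin{proof}
Suppose that $0<\beta_k<\mu_k$ and $\cM_k\le\cC_k$, as is true for $k=0$. By \eqref{eq:jac}, $H'(z^{(k)})$ is nonsingular. The derivative of $\cM$ along $\Delta z^{(k)}$ is $2(\mu_k\beta_k-\cM_k)<0$, so the line search terminates. The first row of the Newton system gives the statements on $\mu_{k+1}$. Either test in step~2 yields $\cM_{k+1}<\cC_k$. The update of $\cC_k$ then gives \eqref{eq:C} and $0<\cM_{k+1}<\cC_{k+1}\le(1+\cC_0)\cM_{k+1}$. Finally, $0<\beta_{k+1}<\beta_k\le\mu_{k+1}$.
\end{proof}

\begin{lem}\label{lem:res}
Let {\rm (A1)} hold. For $\alpha\in[0,1]$,
\begin{equation}\label{eq:taylor}
H(z^{(k)}+\alpha\Delta z^{(k)})=(1-\alpha)H(z^{(k)})+\begin{bmatrix}\alpha\beta_k\\B\xi\end{bmatrix},
\qquad 0\le\xi\le\frac{\alpha^2\|\Delta z^{(k)}\|^2}{2\beta_k}\,e,
\end{equation}
where $\xi=\Phi(z^{(k)}+\alpha\Delta z^{(k)})-\Phi(z^{(k)})-\alpha\Phi'(z^{(k)})\Delta z^{(k)}$. Let $\xi^{(k)}$ be this vector for $\alpha=\alpha_k$, and let $\tau_k=\prod_{j<k}(1-\alpha_j)$. Then
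\begin{equation}\label{eq:rec}
r^{(k)}=\tau_kr^{(0)}+B\zeta^{(k)},\qquad 0\le\zeta^{(k)}\le\sum_{j<k}\xi^{(j)},\qquad \mu_k\ge\tau_k\mu_0 .
\end{equation}
\end{lem}
\begin{proof}
The identity in \eqref{eq:taylor} follows from the Newton system. The bounds on $\xi$ follow from Taylor's formula and Proposition~\ref{prop:phi}~(ii), since $\mu\ge\beta_k$ along the step. In particular $r^{(k+1)}=(1-\alpha_k)r^{(k)}+B\xi^{(k)}$, and induction gives \eqref{eq:rec}.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

\subsection{Boundedness of the iterates}

Under Assumption~\ref{assu}, $F$ may vanish on a ray. We first show that any orthant containing such a ray is mapped into the boundary of $\cK$.

\begin{lem}\label{lem:key}
Let Assumption~\ref{assu} hold. If $F(\cO_S)$ meets $\intr\cK$, then $F(w)\ne0$ for all $w\in\cO_S\setminus\{0\}$.
\end{lem}
\begin{proof}
The substitution $x\to Sx$ preserves $\cR$, $\cK$ and (A1), so we may take $S=I$. Suppose that $M\bar c\in\intr\cK$ and $Mw=0$, where $\bar c\ge0$ and $0\ne w\ge0$. Fix $\epsilon>0$ with $(M+\epsilon N)\bar c\in\intr\cK$. The linear program
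\[
\min\ e^\top c\qquad\text{subject to}\qquad c\ge0,\quad g(c):=Nw+(M+\epsilon N)c\in\cK
\]
is feasible, since large multiples of $\bar c$ satisfy the constraints. Let $c$ be optimal. By Lemma~\ref{lem:det}~(iv), $g(c)=F(x)$ for some $x\in\cO_{S'}$ with $J(S')$ nonsingular.

We claim that $x_j\le0$ whenever $c_j>0$. Otherwise $t=\min\{c_j,x_j\}>0$, and
\[
g(c-te_j)=M(x_+-te_j)-N(x_-+t\epsilon e_j)\in\cK,
\]
contrary to the optimality of $c$.

For $T>0$ put
\[
u=c+Tw-x_+,\qquad v=w+\epsilon c+x_- .
\]
Then $Mu+Nv=g(c)-F(x)=0$. Let $U=\{j:c_j+w_j>0\}$, which is nonempty. By the claim, if $T$ is large then $u_j>0$ and $v_j>0$ for all $j\in U$. For $j\notin U$ we have $u_j+v_j=-x_j$ and $u_j-v_j=-|x_j|=s'_j(u_j+v_j)$. Define $D=\diag(d_j)$ by
\[
d_j=\frac{u_j-v_j}{u_j+v_j}\in(-1,1)\quad(j\in U),\qquad d_j=s'_j\quad(j\notin U).
\]
Then $J(D)(u+v)=A(u+v)+B(u-v)=Mu+Nv=0$, while $u+v\ne0$. This contradicts Lemma~\ref{lem:det}~(iii).
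\end{proof}

\begin{lem}\label{lem:apriori}
Under Assumption~\ref{assu}, there is a constant $\kappa=\kappa(A,B)$ such that
\[
D\in\cD,\quad J(D)p\in\cK\qquad\Longrightarrow\qquad\|p\|\le\kappa\|F(p)\| .
\]
\end{lem}
\begin{proof}
Let $\mathcal G$ be the union of the orthants whose image under $F$ meets $\intr\cK$. This is a closed cone, on which $F$ vanishes only at $0$ by Lemma~\ref{lem:key}. By compactness and homogeneity, $\|p\|\le\kappa\|F(p)\|$ on $\mathcal G$ for some $\kappa$. If $J(D)p\in\intr\cK$, then \eqref{eq:BK} gives
\[
F(p)=J(D)p+B(|p|-Dp)\in\intr\cK,
\]
so $p\in\mathcal G$. Since $J(D)$ is nonsingular, taking closures yields $J(D)^{-1}\cK\subseteq\mathcal G$.
\end{proof}

\begin{lem}\label{lem:bounded}
Let Assumption~\ref{assu} hold and let $b\in\cR$. Then for all $k$,
\[
\|x^{(k)}\|\le\|x^{(0)}\|+\kappa\Big(\|b\|+\sqrt{\cC_0}+\sqrt n\,\|B\|\mu_0+(\|A\|+\|B\|)\|x^{(0)}\|\Big).
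\]
\end{lem}
\begin{proof}
By \eqref{eq:rec}, \eqref{eq:BK} and the homogeneity of $G$,
\[
G(\mu_k,x^{(k)})-G(\tau_k\mu_0,\tau_kx^{(0)})=(1-\tau_k)b+B\zeta^{(k)}\in\cK .
\]
Since $\mu_k\ge\tau_k\mu_0$ and $\phi$ is nonincreasing in $\mu$, \eqref{eq:BK} also gives
\begin{equation}\label{eq:shift}
G(\tau_k\mu_0,\tau_kx^{(0)})-G(\mu_k,\tau_kx^{(0)})\in\cK .
\end{equation}
Add these two inclusions and put $p=x^{(k)}-\tau_kx^{(0)}$. The mean value theorem, applied to each $\phi(\mu_k,\cdot)$, provides $D\in\cD$ with
\[
J(D)p=G(\mu_k,x^{(k)})-G(\mu_k,\tau_kx^{(0)})\in\cK .
\]
Hence $\|p\|\le\kappa\|F(p)\|$ by Lemma~\ref{lem:apriori}. It remains to note that
\[
\|F(p)\|\le\|F(x^{(k)})\|+(\|A\|+\|B\|)\|x^{(0)}\|,
\]
and that $\|F(x^{(k)})\|\le\|b\|+\sqrt{\cC_0}+\sqrt n\,\|B\|\mu_0$ by \eqref{eq:GF} and Lemma~\ref{lem:wd}.
\end{proof}

\begin{rem}
The sign of the Newton remainder of a convex map is the basis of the monotone Newton theory \cite[\S13.3]{or}. Burke and Xu \cite{burkexu} used it for smoothing methods. Subtracting $\tau_kx^{(0)}$ is a device from the analysis of infeasible interior point methods \cite{zhang}. Lemma~\ref{lem:key}, and Lemma~\ref{lem:ray} below, belong to the study of degenerate complementary cones in \cite{ac79,ac87,doverspike}, and the sign argument in Lemma~\ref{lem:key} extends the one in \cite{ac79}. We claim no novelty for these two lemmas as statements about matrix classes.
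\end{rem}

\subsection{Global and local convergence}

\begin{lem}\label{lem:decrease}
Let {\rm (A1)} hold, and fix $b\in\R^n$, an admissible input and $R>0$. There is $c>0$ such that $\cC_k-\cC_{k+1}\ge c\,\cC_k^{4n+2}$ whenever $\|x^{(k)}\|\le R$.
\end{lem}
\begin{proof}
Write $t=\sqrt{\cC_k}\le\sqrt{\cC_0}$, $\Delta=\Delta z^{(k)}$ and $\eta=\cC_k-\cM_{k+1}$. The positive constants $c_i$ below do not depend on $k$. By \eqref{eq:C}, it suffices to bound $\eta$ below by a constant times $t^{8n+4}$. If \eqref{eq:full} holds, then $\eta\ge(1-\theta^2)t^2$ and we are done. Suppose therefore that the line search is used.

The entries $d_i$ of $V(z^{(k)})$ satisfy
\[
1-|d_i|\ge\frac{1-d_i^2}{2}\ge\frac{\mu_k^2}{2(\mu_0^2+R^2)},
\]
and $\mu_k>\gamma t^2$. The right-hand side of the Newton system has norm at most $t$. So Lemma~\ref{lem:det}~(ii) and Cramer's rule give $\|\Delta\|^2\le c_1t^{2-8n}$.

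Put $\sigma=(1-\gamma\mu_0)/2>0$. Then $\beta_k^2\le\mu_k\beta_k\le(1-2\sigma)t^2$. For $\alpha\in[0,1]$ it follows that
\[
\|(1-\alpha)H(z^{(k)})+\alpha(\beta_k,0)\|^2\le t^2\big[(1-\alpha)^2+(1-2\sigma)\alpha(2-\alpha)\big]\le t^2(1-\sigma\alpha)^2 .
\]
Together with \eqref{eq:taylor}, this gives
\begin{equation}\label{eq:model}
\|H(z^{(k)}+\alpha\Delta)\|\le t(1-\sigma\alpha)+c_2\alpha^2\|\Delta\|^2/t^2 .
\end{equation}
The test \eqref{eq:ls} holds if the left-hand side of \eqref{eq:model} is at most $t-\gamma\alpha^2\|\Delta\|^2/t$. This is the case when $\alpha\|\Delta\|^2(c_2+\gamma t)\le\sigma t^3$. Consequently $\alpha_k\ge c_3t^{8n+1}$.

Finally, \eqref{eq:ls} gives $\gamma\alpha_k^2\|\Delta\|^2\le\eta$. By \eqref{eq:model},
\[
\eta\ge t\big(t-\|H(z^{(k+1)})\|\big)\ge\sigma\alpha_kt^2-\frac{c_2\eta}{\gamma t}.
\]
Hence $(t+c_2/\gamma)\eta\ge\sigma\alpha_kt^3\ge\sigma c_3t^{8n+4}$.
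\end{proof}

\begin{thm}\label{thm:global}
Let Assumption~\ref{assu} hold, and run NSNA with any admissible input.
\begin{itemize}
\item[(i)] If $b\in\cR$, then $\{z^{(k)}\}$ is bounded, and
\[
\|H(z^{(k)})\|=O\big(k^{-1/(8n+2)}\big),\qquad \dist\big(x^{(k)},F^{-1}(b)\big)=O\big(\|H(z^{(k)})\|\big).
\]
In particular, each accumulation point is $(0,x^*)$ with $F(x^*)=b$, and the whole sequence converges if the solution is unique.
\item[(ii)] If $b\notin\cR$, then $\|x^{(k)}\|\to\infty$.
\end{itemize}
\end{thm}
\begin{proof}
(i) Boundedness follows from Lemmas~\ref{lem:wd} and~\ref{lem:bounded}, so Lemma~\ref{lem:decrease} applies for all $k$. With $\nu=4n+1$, the convexity of $s\mapsto s^{-\nu}$ gives
\[
\cC_{k+1}^{-\nu}-\cC_k^{-\nu}\ge\nu\,\cC_k^{-\nu-1}(\cC_k-\cC_{k+1})\ge\nu c .
\]
Thus $\cM_k\le\cC_k=O(k^{-1/\nu})$. By \eqref{eq:GF}, $\|F(x^{(k)})-b\|=O(\|H(z^{(k)})\|)$, so all accumulation points are as stated. An orthant containing infinitely many $x^{(k)}$ therefore contains a solution. Lemma~\ref{lem:hoffman}, applied in each such orthant, gives the bound on the distance.

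(ii) Suppose that $\{x^{(k)}\}$ has a bounded subsequence. The decreasing sequence $\{\cC_k\}$ converges, and Lemma~\ref{lem:decrease} along the subsequence shows that its limit is $0$. Then $F(x^{(k)})\to b$. Since $\cR$ is closed, $b\in\cR$.
\end{proof}

Let $\mathcal E$ be the union of the cones $F(\cO_S)$ with $J(S)$ singular. It lies in finitely many hyperplanes, and it is empty under the column $\mathcal W$-property. The next theorem thus covers almost every $b\in\cR$ and contains the local result of \cite{cyhm}. Given Theorem~\ref{thm:global}, its proof is the usual one \cite{qsz}.

\begin{thm}\label{thm:local}
Let Assumption~\ref{assu} hold and let $b\in\cR\setminus\mathcal E$. For every admissible input, $\{z^{(k)}\}$ converges to a zero $z^*$ of $H$, and $\|z^{(k+1)}-z^*\|=O(\|z^{(k)}-z^*\|^2)$.
\end{thm}
\begin{proof}
Let $z^*=(0,x^*)$ be an accumulation point, and let $z\to z^*$ with $\mu>0$. Since $b\notin\mathcal E$, we have $\det J(S)>0$ whenever $x^*\in\cO_S$. In \eqref{eq:expand} with $D=V(z)$, the weights of these $S$ have a sum tending to $1$. So $H'(z)^{-1}$ stays bounded. Moreover,
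\[
H(z)-H'(z)(z-z^*)=O(\|z-z^*\|^2).
\]
Indeed, the remainder of $\phi(\mu,x_i)$ vanishes by Euler's identity if $x_i^*=0$, and $\phi$ is smooth near $(0,x_i^*)$ otherwise. It follows that $\|z-z^*\|$ and $\|H(z)\|$ are of the same order.

Let $z^{(k)}$ be near $z^*$. Since $\beta_k\le\gamma(1+\cC_0)\cM_k$, the Newton system gives $z^{(k)}+\Delta z^{(k)}-z^*=O(\|z^{(k)}-z^*\|^2)$. Hence $\|H(z^{(k)}+\Delta z^{(k)})\|=O(\cM_k)$. Once an iterate is close enough to $z^*$, \eqref{eq:full} holds and the distance to $z^*$ is at least halved. The same then applies to all later iterates.
\end{proof}

\subsection{Necessity of the assumption}

When $\cR$ is not convex, we look for an orthant in which the Newton direction points along a ray on which $F$ is constant. The following lemma finds one by complementary pivoting, as in Lemke's method \cite{cps}.

\begin{lem}\label{lem:ray}
Suppose that {\rm (A1)} holds and {\rm (A2)} fails. Then there are $S$, $w\in\cO_S\setminus\{0\}$, $y\in\R^n$ and $b\in\cR$ with
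\[
\det J(S)=0,\qquad \adj J(S)=wy^\top,\qquad y^\top b=1 .
\]
\end{lem}
\begin{proof}
Since $\cR$ is connected but not convex, $n\ge2$. Call a subspace \emph{special} if it is spanned by some columns of $M$ and $N$. The set $\cK\setminus\cR$ has interior points, so it contains a point $c$ lying in no proper special subspace. Fix $S_0$ with $\det J(S_0)>0$. Choose $\bar x\in\intr\cO_{S_0}$ so that $a=F(\bar x)$ lies in no proper subspace of the form $L$ or $L+\R c$ with $L$ special. Put $h=c-a$. The line $\ell=a+\R h$ then meets no special subspace of dimension at most $n-2$, and lies in no proper special subspace. Define
\[
v_S=\adj J(S)\,h,\qquad\text{so that}\qquad J(S)v_S=\det J(S)\,h .
\]

Suppose that $x\in\cO_S$, $F(x)\in\ell$ and $x_i=0$. Then $x$ has no other zero entry. The columns of $J(S)$ other than the $i$th span a hyperplane, which contains $F(x)$ and hence does not contain $h$. Now $(v_S)_i$ is the determinant of $J(S)$ with its $i$th column replaced by $h$. So $(v_S)_i$ is nonzero and does not depend on $s_i$.

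Start at $\bar x$, and move with velocity $v_S$ while in $\cO_S$. By the preceding paragraph, a path that reaches the boundary of an orthant crosses into the interior of a single neighboring orthant. Along the path $F(x)=a+th$. The parameter $t$ starts at $0$ and is nondecreasing, by Lemma~\ref{lem:det}~(i). It stays below $1$ because $c\notin\cR$.

No orthant is visited twice. Indeed, $v_S\ne0$ in every visited orthant, so $[J(S),h]$ has rank $n$ and $\{x:J(S)x\in\ell\}$ is a line with direction $v_S$. Hence $\cO_S$ has at most one entry point, and can be entered from only one neighbor. The entry point of $\cO_{S_0}$, if there is one, has $t<0$. So the first orthant visited twice would not be $\cO_{S_0}$, and its neighbor would have been visited twice before it, which is absurd.

The path therefore ends with a ray in some $\cO_S$, with direction $w:=v_S\in\cO_S\setminus\{0\}$. As $t$ is bounded, $\det J(S)=0$. Thus $\adj J(S)$ has rank one, and $\adj J(S)=wy^\top$ with $y^\top h=1$ and $y^\top J(S)=0$. For $x$ on the ray,
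\[
y^\top c=y^\top(c-F(x))=1-t>0 .
\]
Since $c$ lies in the convex hull of the cone $\cR$, some $b\in\cR$ has $y^\top b=1$.
\end{proof}

\begin{thm}\label{thm:stall}
Suppose that {\rm (A1)} holds and {\rm (A2)} fails. Then there are $b\in\cR$, $S$ and positive constants $m,\Lambda,\varepsilon_0$ with the following property. Every input with
\[
e\le Sx^{(0)}\le2e,\qquad 0<\mu_0=\varepsilon\le\varepsilon_0,\qquad \gamma=\frac{\varepsilon}{2\Lambda^2},\qquad 0<\theta<m\gamma,\qquad 0<\delta<1
\]
is admissible, and NSNA then satisfies $\|F(x^{(k)})-b\|\ge m$ for all $k$.
\end{thm}
\begin{proof}
Take $S,w,y,b$ from Lemma~\ref{lem:ray}. Then $y^\top J(S)=0$ and $\ker J(S)=\R w$. Let $m=1/(2\|y\|)$. Choose $\Lambda\ge\max\{1,m\}$ so that $\|H(z^{(0)})\|\le\Lambda$ for all the starting points above with $\varepsilon\le1$. The input is admissible for such $\varepsilon$. In the rest of the proof, the constants in $O(\cdot)$ depend only on $A,B,S,w,y,b$ and $\Lambda$, and $\varepsilon$ is small in terms of these constants.

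Whenever $x^{(j)}\in\cO_S$, we have $y^\top(F(x^{(j)})-b)=-1$, and \eqref{eq:GF} gives
\begin{equation}\label{eq:inS}
r^{(j)}=J(S)x^{(j)}-b+O(\varepsilon),\qquad y^\top r^{(j)}=-1+O(\varepsilon).
\end{equation}
It therefore suffices to prove by induction that $Sx^{(j)}\ge e/2$ for all $j$. Assume this for $j\le k$. We proceed in three steps.

First, we bound the step lengths. For $j\le k$, \eqref{eq:inS} gives $\|H(z^{(j)})\|\ge m$. The first component of $H$ shows that
\[
\|H(z^{(j)}+\Delta z^{(j)})\|\ge\beta_j\ge\gamma\cM_j>\theta\|H(z^{(j)})\| .
\]
So the line search is used. By \eqref{eq:ls} and \eqref{eq:C},
\begin{equation}\label{eq:sum}
\sum_{j\le k}\|z^{(j+1)}-z^{(j)}\|^2\le\gamma^{-1}(1+\cC_0)\cC_0=O(\varepsilon^{-1}).
\end{equation}

Second, we find the direction of the steps. For $j\le k$, the matrix $J_j=J(V(z^{(j)}))$ equals $J(S)+O(\varepsilon^2)$. The Newton system gives $J_j\Delta x^{(j)}=-r^{(j)}+O(\varepsilon)$, and $\|r^{(j)}\|\le\Lambda$. Multiplying by $\adj J_j$ and using \eqref{eq:inS}, we obtain
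\[
(\det J_j)\,\Delta x^{(j)}=-wy^\top r^{(j)}+O(\varepsilon)=w+O(\varepsilon).
\]
Since $\det J_j>0$, it follows that $x^{(j+1)}-x^{(j)}=\lambda_j(w+O(\varepsilon))$ with $\lambda_j>0$. By \eqref{eq:sum}, $\lambda_j=O(\varepsilon^{-1/2})$. As $Sw\ge0$, we conclude that
\begin{equation}\label{eq:dir}
w^\top(x^{(j+1)}-x^{(j)})>0,\qquad Sx\ge e/4\ \text{ on the segment }[x^{(j)},x^{(j+1)}].
\end{equation}

Third, we show that the residual has hardly changed. On these segments, the second derivative in Proposition~\ref{prop:phi}~(ii) is at most $8a^2+128\varepsilon^2a'^2$. The sequence $\{\mu_j\}$ decreases from $\varepsilon$, so \eqref{eq:sum} yields
\[
\sum_{j\le k}\|\xi^{(j)}\|=O\Big(\sum_{j\le k}(\mu_j-\mu_{j+1})^2+\varepsilon^2\sum_{j\le k}\|x^{(j+1)}-x^{(j)}\|^2\Big)=O(\varepsilon).
\]
By \eqref{eq:rec}, $r^{(k+1)}=\tau_{k+1}r^{(0)}+O(\varepsilon)$. By \eqref{eq:dir}, the estimates \eqref{eq:inS} hold for $j=k+1$ as well. Multiplying by $y^\top$ gives $\tau_{k+1}=1+O(\varepsilon)$, and then $J(S)(x^{(k+1)}-x^{(0)})=O(\varepsilon)$. Since $\ker J(S)=\R w$,
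\[
x^{(k+1)}-x^{(0)}=\lambda w+O(\varepsilon),\qquad \lambda=\frac{w^\top(x^{(k+1)}-x^{(0)})}{\|w\|^2}.
\]
Here $\lambda>0$ by \eqref{eq:dir}. Hence $Sx^{(k+1)}\ge e-O(\varepsilon)\ge e/2$, which closes the induction.
\end{proof}

\begin{rem}\label{rem:theta}
If $B$ is nonsingular, as for the AVE, then $\theta$ need not shrink with $\varepsilon$. Let $(\beta_j,\hat x)$ be the full-step point in the first step of the proof. Its residual is $\hat r=B\xi$ by \eqref{eq:taylor}. Euler's identity gives $\xi=\Phi(\beta_j,\hat x)-\Phi'(z^{(j)})(\beta_j,\hat x)$, so $\xi_i\ge|\hat x_i|-\varepsilon$ whenever $s_i\hat x_i<0$. Thus $\|(S\hat x)_-\|\le\|B^{-1}\|\|\hat r\|+O(\varepsilon)$. On the other hand, $y^\top\hat r=2y^\top B(S\hat x)_--1+O(\varepsilon)$. These two relations bound $\|\hat r\|$ below by a constant $c>0$ independent of $\varepsilon$, and \eqref{eq:full} fails for every $\theta<c/\Lambda$.
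\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:wd} and Theorem~\ref{thm:global} show that (i) implies (ii), and clearly (ii) implies (iii). Assume (iii). Each $D\in\cD$ equals $V(z^{(0)})$ for $\mu_0=1$ and $x^{(0)}_i=d_i/\sqrt{1-d_i^2}$. This starting point is admissible with a small $\gamma$. So $J(D)$ is nonsingular by \eqref{eq:jac}, and (A1) holds. Theorem~\ref{thm:stall} then gives (A2).
\end{proof}

\section{Examples}\label{sec:exam}

Both examples are analyzed exactly. The first lies outside the classes treated in \cite{cyhm,sunhuang} and shows the role of the term $-\mu$.

\begin{exam}\label{ex:shift}
Let
\[
A=I,\qquad B=\begin{bmatrix}-1&-1\\0&0\end{bmatrix},\qquad b=0 .
\]
Then $F(x)=(x_1-|x_1|-|x_2|,\,x_2)$. We have $\det J(D)=1-d_1$ and $\cR=\{c:c_1\le-|c_2|\}$, so Assumption~\ref{assu} holds. The solution set is the ray $\{x:x_1\ge0,\ x_2=0\}$. The associated LCP matrix
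\[
Q=N^{-1}M=\begin{bmatrix}0&-1\\0&1\end{bmatrix}
\]
is not row sufficient, because for $u=(2,1)$ the products $u_i(Q^\top u)_i$ are $0$ and $-1$. By Theorem~\ref{thm:global}, the iterates of NSNA are bounded and approach the solution set from every start.

Now replace $\phi$ by $\sqrt{\mu^2+t^2}$. Lemma~\ref{lem:wd} is unaffected, but \eqref{eq:shift} is lost. At $z^{(k)}=(\mu,t,0)$ with $t\ge0$, put $\rho=\sqrt{\mu^2+t^2}$. The residual is $(t-\rho-\mu,0)$, so $\|H(z^{(k)})\|\le\sqrt5\,\mu$. The full Newton step leads to $(\beta_k,\hat t,0)$, where
\[
\hat t=\frac{\beta_k(\rho+\mu)}{\rho-t}=\frac{\beta_k(\rho+\mu)(\rho+t)}{\mu^2}\ge2\gamma t^2 .
\]
At this point $\|H\|\le\sqrt5\,\beta_k\le\sqrt5\,\gamma(1+\cC_0)\cM_k$. Fix any $\theta,\delta,\gamma\in(0,1)$, take $x^{(0)}=(1/\gamma,0)$, and let $\mu_0$ be small. Since $\cC_0\le5\mu_0^2$, the input is admissible and \eqref{eq:full} holds at every iteration. Hence $x_1^{(k+1)}\ge2\gamma(x_1^{(k)})^2$. The iterates run to infinity along the solution ray and have no accumulation point.
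\end{exam}

Theorem~\ref{thm:stall} uses particular parameters. In the second example no choice of parameters helps. The failure resembles the one found by W\"achter and Biegler \cite{wb} for interior point methods.

\begin{exam}\label{ex:stall}
Let
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=I,\qquad b=\begin{bmatrix}-1\\0\end{bmatrix}.
\]
Then $\det J(D)=(1+d_1)(1+d_2)$, so (A1) holds, and $x=(0,-1)$ is a solution. The midpoint $(0,1)$ of $b$ and $F(0,1)=(1,2)$ is not in $\cR$, so (A2) fails.

The second residual $r_2=x_2+\phi(\mu,x_2)$ has the sign of $x_2$. If $x_2^{(0)}\ge0$, then \eqref{eq:rec} gives $r_2^{(k)}\ge0$, and hence $x_2^{(k)}\ge0$, for all $k$. The first component of $F(x^{(k)})-b$ is then
\[
x_1^{(k)}+|x_1^{(k)}|+x_2^{(k)}+1\ge1 .
\]
Thus NSNA fails from a whole half-plane of starting points, for all admissible parameters.
\end{exam}

\section{Conclusions}\label{sec:concl}

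We have found the weakest assumption on $(A,B)$ under which the algorithm of Chen, Yu, Han and Ma solves every solvable GAVE from every admissible input. Besides nonsingular Newton matrices, it requires only that the solvable right-hand sides form a convex set. For the LCP this is the class $P_0\cap Q_0$, and no change to the algorithm is needed to cover it. Two questions are left open. When $b\in\mathcal E$ and the solution is not unique, we have not shown that the iterates converge to a single point. We also do not know the best exponent in Theorem~\ref{thm:global}.

\end{document}
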